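# A Sharp Scaling Law for Notch Supported Reliability in Multi Criteria Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component in a potential flow is optimized with respect to friction loss and a probability of fatigue failure that includes a notch support factor. Gottschalk and Reese obtain a maximal Pareto front for this problem when the deformations of a baseline shape are bounded by a constant $K$ in $C^{k,\alpha}$, where $r=k+\alpha>2$. We determine how the optimum depends on $K$. We take a smooth baseline whose von Mises stress has no zero on the wetted surface, and confine the deformations to a small ball of $C^{1,\beta}$. Suppose that the hazard density decays like the power $-q$ of the relative stress gradient and that $q/(2q+1)<\beta<1$. Then, for every friction budget above the infimum of the friction, the least probability of failure is of exact order $K^{-\gamma}$, with $\gamma=\frac{q}{q+1}\frac{1-\beta}{r-1-\beta}$. This order is attained by finely scalloped surfaces. The same surfaces show that maximality of the Pareto front fails without the bound $K$. For local cost functionals, it also fails when $r=2$ and $K$ is large.

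## 1. Introduction

A mechanical component has to be efficient, and it has to survive its load cycles. Probabilistic models of low cycle fatigue (LCF) turn the second demand into a surface integral that can be minimized. The model of [11, 12] includes the notch support effect [15]: a given surface stress does less damage if it falls off quickly below the surface. The integrand therefore contains second derivatives of the displacement.

Optimally reliable shapes for LCF were obtained in [8, 2] from uniform Schauder estimates. Gottschalk and Reese [7] coupled the notch supported model to a potential flow and added friction loss as a second objective. They showed that the Pareto front is nonempty and maximal, i.e., equal to the Pareto front of the closure of the feasible set. Their theorem covers all continuous local cost functionals. It requires a bound $K$ on the deformations in a Hölder norm of order $r>2$. For the volume driven failure of ceramics, a uniform cone condition is enough [3, 5]. One may thus hope that $K$ is only a technical device, and that a weaker bound, which still controls flow and stress, would do.

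We show that this is not so, and we find the exact influence of $K$. We consider a smooth baseline with nonvanishing von Mises stress on the wetted surface, and deformations in a small ball of $C^{1,\beta}$. On this ball, velocity, stress and friction loss depend continuously on the shape. Let $q>0$ be the material exponent in (2.6) below, and let $q/(2q+1)<\beta<1$. This range always contains $[\frac12,1[$. For every friction budget above the infimum, the least value of the failure functional lies, for large $K$, between two positive multiples of

$$K^{-\gamma},\qquad \gamma=\frac{q}{q+1}\cdot\frac{1-\beta}{r-1-\beta}. \tag{1.1}$$

The optimal designs have norm comparable to $K$, however large $K$ is chosen. Without the bound $K$, no weighted sum of the two objectives with positive weights has a minimizer. For $r=2$ and large $K$, the failure functional is not lower semicontinuous, and the maximality theorem of [7] becomes false. The last two statements hold for all $\beta\in\,]0,1[$.

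That fine oscillations can destroy optimal designs is classical [14], and we follow the pattern of scaling laws for microstructure, as in [10]. The first order stress field under a wavy free surface goes back to Gao [6]. It has been used to predict fatigue notch factors of rough specimens [4], and stress gradients at machined surfaces have been computed numerically [17]. These works evaluate given surfaces. We know of no earlier bound on the dependence of the optimal reliability on $K$.

Two observations drive our proofs. First, at each surface point there is a direction in which a shallow groove increases the stress gradient, although the fluid pressure reacts to the groove at leading order. Second, the normal derivative of the squared von Mises stress is the flux of a vector field whose divergence contains only first derivatives of stress and pressure. Large positive gradients must therefore be balanced by negative ones, which earn no notch support.

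The paper is organized as follows. Section 2 describes the physical system, and Section 3 the optimization problem. We construct the scalloped shapes in Section 4 and prove the lower bound in Section 5. Section 6 contains the main theorems, and Section 7 concludes. Quoted results on Hölder spaces and elliptic equations are collected in Appendix A.

## 2. The Multi Physics System

Smooth means $C^\infty$. For $t=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in\,]0,1]$, we write $\|\cdot\|_t$ for the norm of $C^{k,\alpha}$, and $\|\cdot\|_0$ is the supremum norm. On smooth functions, $\|\cdot\|_2$ is thus equivalent to the $C^2$ norm. Positive constants $c,C$ may depend on the baseline, the data and the fixed exponents, but never on $K$.

### 2.1. Shapes and State Equations

The baseline component $\Omega_0\subset\mathbb R^3$ is a compact domain with smooth connected boundary. It is clamped along an open ball $B$ with $\mathrm{cl}(B)\subset\mathrm{int}(\Omega_0)$, and $S_0=\mathrm{int}(\Omega_0)\setminus\mathrm{cl}(B)$ is the elastic body. The fluid fills a bounded, smooth, connected open set $G_0$ that is disjoint from $\Omega_0$.

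The wetted surface $\Gamma_0\subset\partial\Omega_0\cap\partial G_0$ is nonempty and open in both surfaces. Its relative boundary consists of finitely many smooth curves, and is empty if the component is fully immersed. The leading edge $\Gamma_{\rm LE}\subset\mathrm{cl}(\Gamma_0)$ is a nonempty finite union of points and compact smooth arcs. With a large open ball $\Omega^{\rm ext}\supset\Omega_0\cup\mathrm{cl}(G_0)$, we keep fixed the closed set

$$Z=\mathrm{cl}(B)\cup\Gamma_{\rm LE}\cup\big((\partial\Omega_0\cup\partial G_0)\setminus\Gamma_0\big)\cup(\mathbb R^3\setminus\Omega^{\rm ext}).$$

For small $t$, a point of $\Gamma_0$ within distance $t$ of $Z$ is within distance $Ct$ of $\Gamma_{\rm LE}$ or of the relative boundary of $\Gamma_0$. Hence

$$\operatorname{area}\{x\in\Gamma_0:\operatorname{dist}(x,Z)\le t\}\le Ct. \tag{2.1}$$

**Definition 2.1 (Design).** A design is a vector field $X$ on $\mathbb R^3$, of class $C^{2,\alpha}$ for some $\alpha>0$, with $|\nabla X|\le\frac12$ everywhere and $X=0$, $\nabla X=0$ on $Z$. The images of $\Omega_0,S_0,G_0,\Gamma_0$ under the diffeomorphism $\psi_X=\mathrm{id}+X$ are denoted by $\Omega_X,S_X,G_X,\Gamma_X$.

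Let $n$ and $n_G$ be the outward normals of component and fluid. Let $g$ be smooth on $\partial G_0$, with mean zero and $g=0$ on $\Gamma_0$. The flow potential $\phi_X$ solves

$$\Delta\phi_X=0\ \text{ in }G_X,\qquad \nabla\phi_X\cdot n_G=g\circ\psi_X^{-1}\ \text{ on }\partial G_X. \tag{2.2}$$

The static pressure is $p_X=p_{\rm st}-\frac\rho2|\nabla\phi_X|^2$, with constants $p_{\rm st}$ and $\rho>0$.

For Lamé constants $\lambda,\mu>0$, put $\mathbb CE=\lambda(\operatorname{tr}E)I+\mu(E+E^T)$ and $\sigma(u)=\mathbb C\nabla u$. Poisson's ratio is $\nu=\lambda/(2\lambda+2\mu)\in\,]0,\frac12[$. The displacement $u_X$ solves

$$\nabla\cdot\sigma(u_X)+f=0\ \text{ in }S_X,\qquad u_X=0\ \text{ on }\partial B,\qquad \sigma(u_X)n=-\zeta p_Xn\ \text{ on }\partial\Omega_X. \tag{2.3}$$

Here $f$ and $\zeta$ are smooth on $\mathbb R^3$, and $\zeta$ vanishes near the dry surface $\partial\Omega_0\setminus\Gamma_0$. For an immersed component one takes $\zeta=1$.

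This is the system of [7], with smooth data and two conventions. The cutoff $\zeta$ makes the extension of the load by zero precise. Moreover, we fix the surface of the dry part and not its whole volume.

### 2.2. Efficiency and Reliability

Up to a constant factor, the friction loss of [7] is

$$J_E(X)=\int_{\Gamma_X}\frac{|\nabla\phi_X|^{5/2}}{\sqrt{\operatorname{dist}_{\rm LE}}}\,dA, \tag{2.4}$$

where $\operatorname{dist}_{\rm LE}$ is the distance to $\Gamma_{\rm LE}$ along $\partial\Omega_X$.

The von Mises stress is given by $\sigma_v^2=\frac32|\operatorname{dev}\sigma|^2$, where $\operatorname{dev}$ denotes the trace free part. The relative stress gradient is $\chi=\partial_n\sigma_v/\sigma_v$. The probability of failure after $t$ cycles is $1-\exp(-t^mJ_R)$, with Weibull parameter $m$ and

$$J_R(X)=\int_{\Gamma_X}F(\sigma_v,\chi)\,dA,\qquad F=N_{\rm det}^{-m}. \tag{2.5}$$

For fixed $t$, this probability is comparable to $J_R$ when $J_R$ is small.

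In [11, 12], the life $N_{\rm det}$ solves the Coffin–Manson–Basquin equation

$$\frac{\varepsilon_a(\sigma_v)}{n_\chi}=A_1N_{\rm det}^{-b_1}+A_2N_{\rm det}^{-b_2},\qquad A_1,A_2>0,\quad 0<b_1\le b_2.$$

The strain amplitude $\varepsilon_a$ is continuous and positive for $\sigma_v>0$. The support factor is a root function, which we write as $n_\chi=1+A_0\chi_+^{k_0}$ with $A_0,k_0>0$. The classical exponent is $k_0=\frac12$ [15]. Negative gradients are set to zero [12, Section 2.2], so that $\chi_+=\max\{\chi,0\}$ appears.

For $\sigma_v$ in a compact subset of $]0,\infty[$, the life is comparable to $n_\chi^{1/b_1}$. Consequently,

$$c(1+\chi_+)^{-q}\le F(\sigma_v,\chi)\le C(1+\chi_+)^{-q},\qquad q=\frac{k_0m}{b_1}. \tag{2.6}$$

We use only (2.6) and the continuity of $F$. The following assumption is in force throughout.

**Hypothesis 2.2.** The von Mises stress of the baseline has no zero on $\mathrm{cl}(\Gamma_0)$.

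This excludes common zeros of three functions on a surface, namely the entries of the tensor $T$ in Section 4.

For an example, let $\Omega_0$ be an immersed ball concentric with $B=\{|x|<R\}$, and let $f=0$, $g=0$, $p_{\rm st}\ne0$. Then $u_0$ is a nonzero multiple of $(1-R^3/|x|^3)x$, and $\sigma_v$ is a positive multiple of $|x|^{-3}$. By continuity, the hypothesis persists for all small multiples of any inflow profile $g$.

## 3. The Optimization Problem

### 3.1. Uniform Bounds for the States

We pull the state back to the baseline and write $y^X=(\phi^X,u^X)=(\phi_X,u_X)\circ\psi_X$. The function $\phi^X$ is normalized to have mean zero on $G_0$.

**Lemma 3.1.** Let $\delta,\alpha\in\,]0,1[$. There are $M_0>0$ and a linear map $X\mapsto\dot y[X]$, bounded for $\|\cdot\|_{2+\alpha}$, such that all designs with $\|X\|_{1+\delta},\|Y\|_{1+\delta}\le M_0$ satisfy

$$\|y^X-y^Y\|_{1+\delta}\le C\|X-Y\|_{1+\delta}. \tag{3.1}$$

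If $X\in C^{2,\alpha}$, then also

$$\|y^X-y^0\|_{2+\alpha}\le C\|X\|_{2+\alpha},\qquad \|y^X-y^0-\dot y[X]\|_{2+\alpha}\le C\|X\|_{1+\delta}\|X\|_{2+\alpha}. \tag{3.2}$$

*Proof.* Write $\psi=\psi_X$ and put

$$\mathcal A=\det(\nabla\psi)\nabla\psi^{-T},\qquad v^X=\nabla\psi^{-T}\nabla\phi^X,\qquad \Sigma^X=\mathbb C(\nabla u^X\nabla\psi^{-1}),$$

where $\nabla\psi^{-1}$ is the inverse matrix. The state equations become

$$\begin{aligned}\nabla\cdot(\mathcal A^Tv^X)&=0,& \mathcal A^Tv^X\cdot n_G&=g,\\ \nabla\cdot(\Sigma^X\mathcal A)&=-\det(\nabla\psi)\,f\circ\psi,\qquad& \Sigma^X\mathcal An&=-(\zeta\circ\psi)\big(p_{\rm st}-\tfrac\rho2|v^X|^2\big)\mathcal An,\end{aligned}$$

with $u^X=0$ on $\partial B$. The map $\psi$ is $\frac32$-Lipschitz and fixes the dry surface. Hence the load is supported in a fixed compact subset of $\Gamma_0$.

Let $\tilde y=y^X-y^0$ and $\omega=(X,\nabla X,\nabla\tilde y)$. All fluxes and loads are smooth functions of $x$ and $\omega$, and we expand them at $\omega=0$. The terms linear in $\nabla\tilde y$ form the linear problem of Lemma A.2, whose solution operator we call $\mathcal S$. The terms linear in $(X,\nabla X)$ are data for this problem, and we define $\dot y[X]$ as the corresponding solution. Thus

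$$\tilde y=\dot y[X]+\mathcal S\,R(\cdot,\omega), \tag{3.3}$$

where $R$ vanishes to second order at $\omega=0$. The flow data enter only as fluxes, so the compatibility condition holds.

By Lemmas A.1 and A.2, the right side of (3.3) is a contraction in $\tilde y$ on a small ball of $C^{1,\delta}$ if $M_0$ is small. It is also Lipschitz in $X$. Its fixed point yields a weak solution, which is the state by uniqueness. This proves (3.1), and in particular $\|\omega\|_0\le C\|X\|_{1+\delta}$.

If $X\in C^{2,\alpha}$, Schauder regularity on the deformed domains gives $\tilde y\in C^{2,\alpha}$. The same two lemmas yield

$$\|\tilde y-\dot y[X]\|_{2+\alpha}\le C\|\omega\|_0\|\omega\|_{1+\alpha}\le C\|X\|_{1+\delta}\big(\|X\|_{2+\alpha}+\|\tilde y\|_{2+\alpha}\big).$$

For small $M_0$ the last term can be absorbed, and (3.2) follows. ∎

We always take $M_0$ so small that $\|X\|_{1+\delta}\le M_0$ implies $|\nabla X|\le\frac12$ and

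$$c\le\sigma_v\le C\quad\text{on }\mathrm{cl}(\Gamma_X). \tag{3.4}$$

This is possible by (3.1) and Hypothesis 2.2.

**Lemma 3.2.** On the designs with $\|X\|_{1+\delta}\le M_0$, the functional $J_E$ is finite and continuous with respect to $\|\cdot\|_{1+\delta}$.

*Proof.* The map $\psi_X\circ\psi_Y^{-1}$ fixes the leading edge and changes lengths by factors $1+O(\|X-Y\|_1)$. Pull (2.4) back to $\Gamma_0$. By (3.1), the integrand depends continuously on $X$ and is bounded by $C\operatorname{dist}(\cdot,\Gamma_{\rm LE})^{-1/2}$. This majorant is integrable by (2.1). ∎

### 3.2. Admissible Designs

**Definition 3.3.** Fix $\beta\in\,]0,1[$ and $r>2$, and put $\alpha=\min\{\frac12,\frac{r-2}2\}$. Fix $0<M\le M_0$, where $M_0$ belongs to the exponents $\delta=\beta$ and $\alpha$. We set

$$U=\{X\text{ design}:\|X\|_{1+\beta}\le M\},\qquad U_r(K)=\{X\in U:\|X\|_r\le K\},\qquad \epsilon_*=\inf_UJ_E.$$

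The value of the $\epsilon$-constraint problem is

$$V(K,\epsilon)=\inf\{J_R(X):X\in U_r(K),\ J_E(X)\le\epsilon\}.$$

A point of $\mathcal Y\subset\mathbb R^2$ is nondominated if no other point of $\mathcal Y$ is componentwise smaller or equal. These points form the set $\mathcal Y_N$. If $\mathcal Y$ is the set of attained objective values, the designs with values in $\mathcal Y_N$ are Pareto optimal. The front is maximal if $\mathcal Y_N=\mathrm{cl}(\mathcal Y)_N$.

The set $U_r(K)$ is compact in $C^2$. On it, $y^X$ is continuous in $C^{1,\beta}$ and bounded in $C^{2,\alpha}$, hence continuous in $C^2$. Both objectives are therefore continuous. As in [7], the front of $U_r(K)$ is nonempty and maximal, and $V(K,\epsilon)$ is attained whenever the constraint can be met.

## 4. Scalloped Shapes

Write $\sigma_0=\sigma(u_0)$ and $v=\nabla\phi_0$, and put $T=\sigma_0+\zeta p_0I$ on $\mathrm{cl}(\Gamma_0)$. There we have $v\cdot n=0$, $Tn=0$ and $\operatorname{dev}T=\operatorname{dev}\sigma_0\ne0$.

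Near $\partial\Omega_0$ we use coordinates $x=\bar x+zn(\bar x)$ with $\bar x\in\partial\Omega_0$. In this section $\delta\in\,]0,\frac12[$ is fixed, and Lemma 3.1 is applied with both exponents equal to $\delta$.

### 4.1. A Favorable Direction

Let $e$ be a unit tangent vector at $x\in\mathrm{cl}(\Gamma_0)$. With components taken in the frame $(e,n\times e,n)$, define

$$P=\zeta\rho\,(v\cdot e)^2,\qquad L=(2-\nu)T_{11}-(1-2\nu)T_{22},$$

$$Q(x,e)=3T_{11}^2+6T_{12}^2+2(T_{11}-P)L. \tag{4.1}$$

We will see that $Q$ is the response of $\partial_n\sigma_v^2$ to a fine corrugation of unit curvature in the direction $e$. The term $P$ is the reaction of the fluid. In general, $Q$ takes both signs.

**Lemma 4.1.** For every $x\in\mathrm{cl}(\Gamma_0)$ there is a unit tangent vector $e$ with $Q(x,e)>0$.

*Proof.* Suppose that $L=0$ for some $e$. Then $Q=3T_{11}^2+6T_{12}^2$. If this were zero, then $L=0$ and $\nu<\frac12$ would give $T_{22}=0$, contrary to $T\ne0$.

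Otherwise, $L$ has one sign on the whole unit circle. The identities

$$L(e)+L(n\times e)=(1+\nu)\operatorname{tr}T,\qquad 3(1-\nu)T_{11}=L+(1-2\nu)\operatorname{tr}T$$

show that $\operatorname{tr}T$, and then $T_{11}$, have this sign as well. Choose $e\perp v$. Then $P=0$ and $Q\ge2T_{11}L>0$. ∎

### 4.2. The Stress Gradient under a Corrugation

For $h\in C_c^\infty(\Gamma_0)$, let $\phi'$ be harmonic in $G_0$ and let $u'$ solve $\nabla\cdot\sigma(u')=0$ in $S_0$, with

$$\partial_n\phi'=\operatorname{div}_\Gamma(hv),\qquad \sigma(u')n=T\nabla_\Gamma h+\zeta\rho(v\cdot\nabla\phi')n+hb\qquad\text{on }\Gamma_0. \tag{4.2}$$

Here $b=-(\partial_n\sigma_0)n-\partial_n(\zeta p_0)n$ is smooth. On the other boundary parts we impose the homogeneous conditions of (2.2) and (2.3). We define the linear operator

$$\mathcal Qh=3\operatorname{dev}\sigma_0:\partial_n\sigma(u')\quad\text{on }\Gamma_0.$$

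**Lemma 4.2.** Let $W$ be a smooth design that vanishes near $Z$, with $W=hn$ on $\Gamma_0$ and $\|W\|_{1+\delta}\le M_0$. Then, uniformly on $\Gamma_0$, the von Mises stress of $\Omega_W$ satisfies

$$(\partial_n\sigma_v^2)\circ\psi_W=\mathcal Qh+O\big(1+\|W\|_{1+\delta}\|W\|_{2+\delta}\big).$$

*Proof.* By (3.2), $t\mapsto y^{tW}$ is differentiable in $C^{2,\delta}$ at $t=0$, with derivative $\dot y[W]=(\dot\phi,\dot u)$. As usual [16], the shape derivatives $\dot\phi-(W\cdot\nabla)\phi_0$ and $\dot u-(W\cdot\nabla)u_0$ solve the homogeneous equations in the interior.

To find their boundary values, differentiate $\nabla\phi\cdot n=0$ and $(\sigma+\zeta pI)n=0$ along $x+th(x)n(x)$. The derivative of the normal is $-\nabla_\Gamma h$, and the shape derivative of the pressure is $-\rho v\cdot\nabla\phi'$. Since $\operatorname{div}_\Gamma v=-n\cdot\nabla^2\phi_0\,n$, we obtain (4.2). The shape derivatives are thus $\phi'$, up to a constant, and $u'$.

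Put $\mathcal E=\|W\|_{1+\delta}\|W\|_{2+\delta}$. By Lemmas 3.1 and A.1, in the norm of $C^{1,\delta}$,

$$\Sigma^W=\sigma_0+\mathbb C(\nabla\dot u-\nabla u_0\nabla W)+O(\mathcal E)=\sigma_0+(W\cdot\nabla)\sigma_0+\sigma(u')+O(\mathcal E).$$

Hence $\nabla\Sigma^W=\nabla\sigma(u')+O(1+\mathcal E)$.

Let $n_W$ be the normal of $\Gamma_W$ and $\tilde n=\nabla\psi_W^{-1}(n_W\circ\psi_W)$. Then

$$(\partial_n\sigma_v^2)\circ\psi_W=3\operatorname{dev}\Sigma^W:(\tilde n\cdot\nabla)\Sigma^W.$$

Both $\Sigma^W-\sigma_0$ and $\tilde n-n$ are $O(\|W\|_{1+\delta})$, while $\nabla\Sigma^W=O(1+\|W\|_{2+\delta})$. Replacing $\operatorname{dev}\Sigma^W$ by $\operatorname{dev}\sigma_0$ and $\tilde n$ by $n$ therefore costs $O(1+\mathcal E)$. ∎

Fix $\eta\in C_c^\infty(]-\frac12,\frac12[)$ with $\eta=1$ near $0$.

**Lemma 4.3.** Let $e\in\mathbb R^3$ be a unit vector and $\xi=e-(e\cdot n)n$. Let $\theta>0$ be small, and let $a\in C_c^\infty(\Gamma_0)$ satisfy $\|a\|_j\le C\theta^{-j}$ for $j=0,\dots,3$. Assume that $|\xi|\ge\frac12$ and $\operatorname{dist}(\cdot,Z)\ge\theta$ on $\operatorname{supp}a$. For $|\tau|\ge1/\theta$ and $h=a\exp(i\tau e\cdot\bar x)$ we have, uniformly on $\Gamma_0$,

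$$\mathcal Qh=-\tau^2|\xi|^2Q(x,\xi/|\xi|)\,h+O(|\tau|^{1+\delta}/\theta).$$

*Proof.* By complex conjugation we may assume $\tau>0$.

We first solve the problem with frozen coefficients and without lower order terms. The solid is $\{z<0\}$, the fluid is $\{z>0\}$, and $h=\exp(ix_1)$. With $P=\zeta\rho v_1^2$ and $P_1=P-T_{11}$, set

$$\begin{aligned}\Phi(z)&=-iv_1\exp(-z),& 2\mu\,\Upsilon_1(z)&=-i\big[(1-2\nu)P_1-T_{11}+P_1z\big]\exp(z),\\ \mu\,\Upsilon_2(z)&=iT_{12}\exp(z),\qquad& 2\mu\,\Upsilon_3(z)&=\big[T_{11}+2(1-\nu)P_1-P_1z\big]\exp(z).\end{aligned}$$

The function $\Phi h$ is harmonic. At $z=0$ it satisfies $\partial_z(\Phi h)=v\cdot\nabla h$ and $\zeta\rho\,v\cdot\nabla(\Phi h)=Ph$. The stress of $\Upsilon h$ is

$$\sigma(\Upsilon h)=\begin{pmatrix}P-2T_{11}+P_1z&-T_{12}&i(T_{11}-P_1z)\\-T_{12}&2\nu P_1&iT_{12}\\ i(T_{11}-P_1z)&iT_{12}&P-P_1z\end{pmatrix}\exp(z)\,h.$$

It is divergence free, and its traction at $z=0$ is $T\nabla h+Phn$, as required.

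At $z=0$, the $z$-derivatives of its entries $11$, $22$, $33$, $12$ are $h$ times $2P_1-T_{11}$, $2\nu P_1$, $T_{11}$, $-T_{12}$. Thus $3\operatorname{dev}T:\partial_z\sigma(\Upsilon h)$ is $h$ times

$$(2T_{11}-T_{22})(2P_1-T_{11})+2\nu P_1(2T_{22}-T_{11})-(T_{11}+T_{22})T_{11}-6T_{12}^2=-Q. \tag{4.3}$$

On the curved surface, form these profiles at each $\bar x$ in the frame belonging to $\xi/|\xi|$, and define

$$\hat y(x)=(\hat\phi,\hat u)(x)=a(\bar x)\,\eta(z/\theta)\exp(i\tau e\cdot\bar x)\,(\Phi,\Upsilon)\big(\bar x;\tau|\xi(\bar x)|z\big).$$

The support of $\hat y$ misses $Z$. Within it, $G_0$ is given by $z>0$ and $S_0$ by $z<0$.

We insert $\hat y$ into the problem for $(\phi',u')$. We have $\nabla z=n(\bar x)$ and $\nabla(e\cdot\bar x)=\xi(\bar x)+O(z)$. So the interior terms of order $\tau^2$ cancel up to $O(\tau^2|z|)$ times a function decaying exponentially in $\tau|z|$, which is $O(\tau)$. All other interior terms are $O(\tau/\theta+\theta^{-2})=O(\tau/\theta)$. In (4.2) the terms of order $\tau$ cancel exactly, and the rest is $O(1/\theta)$.

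Each further derivative costs at most a factor $C\tau$. By interpolation, the interior residuals in $C^{0,\delta}$ and the boundary residuals in $C^{1,\delta}$ are $O(\tau^{1+\delta}/\theta)$. Lemma A.2 gives $\|u'-\hat u\|_{2+\delta}\le C\tau^{1+\delta}/\theta$. Finally, (4.3) yields

$$3\operatorname{dev}\sigma_0:\partial_n\sigma(\hat u)=-\tau^2|\xi|^2Qh+O(\tau/\theta).\qquad∎$$

### 4.3. The Construction

A sine wave would make $\chi$ large and positive on only half of the surface. We use wide concave grooves of curvature $\kappa$, separated by narrow ridges of width comparable to $w$.

**Proposition 4.4.** There are $\kappa_0\ge1$ and $c_0\in\,]0,1]$ with the following property. Suppose that $w>0$ and

$$\kappa\ge\kappa_0,\qquad \kappa^{2q+1}w^{1-2\delta}\le c_0. \tag{4.4}$$

Then there is a smooth design $W$, vanishing near $Z$, such that

$$\|W\|_t\le C_t\,\kappa^{q+1}w^{2-t}\quad\text{for all }t\ge1,\qquad J_R(W)\le C\kappa^{-q}. \tag{4.5}$$

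*Proof.* The ridge fraction, the period and the slope will be of the orders

$$\theta=\kappa^{-q},\qquad \ell=w/\theta,\qquad s=\kappa\ell=\kappa^{q+1}w.$$

Condition (4.4) says that $sw^{-2\delta}/\theta\le c_0$. It implies $w\le\theta^2$, so that $w\le\ell\le\theta$.

*Step 1: Directions.* Take a fine triangulation of $\partial\Omega_0$, and let $\Gamma^1,\dots,\Gamma^N$ be the nonempty intersections of its open triangles with $\Gamma_0$. By Lemma 4.1 and compactness, we can choose the triangulation and unit vectors $e_j$ with the following properties. The function $e_j\cdot\bar x$ is one of two smooth coordinates near the $j$-th closed triangle, and $\xi_j=e_j-(e_j\cdot n)n$ satisfies

$$|\xi_j|\ge\tfrac12,\qquad Q_j:=|\xi_j|^2Q(\cdot,\xi_j/|\xi_j|)\ge c\qquad\text{on }\Gamma^j.$$

These choices do not depend on $\kappa$ and $w$.

Choose $a_j\in C_c^\infty(\Gamma^j)$ with $\|a_j\|_k\le C_k\theta^{-k}$ for all $k\in\mathbb N_0$. We take $a_j=0$ within distance $\theta$ of $Z$ and of the edges of the triangulation, and $a_j=1$ at the points of $\Gamma^j$ at distance at least $3\theta$ from these sets.

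*Step 2: Profile.* Fix $0\le\varrho\in C_c^\infty(]-1,1[)$ with integral one. Let $H$ be the $\ell$-periodic function of mean zero with

$$H''(t)=\kappa-\frac{\kappa\ell}{w}\sum_{k\in\mathbb Z}\varrho\Big(\frac{t-k\ell}{w}\Big).$$

Then $\|H\|_0\le Cs\ell$ and $\|H^{(k)}\|_0\le C_ksw^{1-k}$ for $k\ge1$. Its Fourier series is $H(t)=\sum_{k\ne0}H_k\exp(i\tau_kt)$, where $\tau_k=2\pi k/\ell$ and $H_k=\kappa\tau_k^{-2}\hat\varrho(2\pi k\theta)$. Hence

$$\sum_{k\ne0}|\tau_k|^{1+\delta}|H_k|\le C\kappa\ell^{1-\delta}\sum_{k\ge1}\frac{k^{\delta-1}}{1+k\theta}\le C\kappa\ell^{1-\delta}\theta^{-\delta}=Csw^{-\delta}. \tag{4.6}$$

Define

$$h(\bar x)=\sum_ja_j(\bar x)H(e_j\cdot\bar x),\qquad W(x)=\eta(z/\theta)\,h(\bar x)\,n(\bar x).$$

Since $w\le\ell\le\theta$, the product rule gives $\|W\|_t\le C_tsw^{1-t}$ for integers $t\ge1$. Interpolation extends this to all $t\ge1$, which is the first part of (4.5). In particular, $\|W\|_{1+\delta}\le Cc_0\le M_0$ for small $c_0$.

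*Step 3: Stress gradient.* All frequencies satisfy $|\tau_k|\ge1/\theta$. We apply Lemma 4.3 to each Fourier mode and sum with (4.6). The series converges in $C^\infty$, so this is justified by Lemma A.2. Together with Lemma 4.2, we get

$$(\partial_n\sigma_v^2)\circ\psi_W=\sum_ja_jQ_jH''(e_j\cdot\bar x)+O\big(1+sw^{-\delta}/\theta+s^2w^{-1-2\delta}\big).$$

As $s/w=\kappa/\theta$, the error is at most $C(1+c_0\kappa)$, where $C$ is independent of $c_0$.

Call a point of $\Gamma^j$ good if $a_j=1$ there and $\operatorname{dist}(e_j\cdot\bar x,\ell\mathbb Z)\ge w$. At good points the main term is $Q_j\kappa\ge c\kappa$. For small $c_0$ and large $\kappa_0$, (3.4) shows that $\chi\circ\psi_W\ge c\kappa$ at these points.

By (2.1) and the choice of coordinates, the other points of $\Gamma_0$ have area at most $C(\theta+w/\ell)\le C\theta$. Now (2.6) gives $J_R(W)\le C(\kappa^{-q}+\theta)\le C\kappa^{-q}$. ∎

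## 5. A Lower Bound for the Probability of Failure

We now use the exponents $\beta,\alpha$ of Definition 3.3. Fix a smooth chart that maps the half ball $\{|x|\le3,\ z\le0\}$ into $S_0\cup\Gamma_0$, with exactly its flat part going to $\Gamma_0$. Composed with $\psi_X$, it gives coordinates on a part of $S_X$ that are bi-Lipschitz uniformly in $X\in U$. In these coordinates, $d=\operatorname{dist}(\cdot,\partial S_X)$ is comparable to $|z|$.

Let $\eta_X$ be given in these coordinates by a fixed smooth function with values in $[0,1]$, supported in the unit ball and equal to one near the origin.

**Lemma 5.1.** Let $X\in U$ and $w\in\,]0,1]$ satisfy $\|X\|_{2+\alpha}\le w^{\beta-1-\alpha}$. Then $|\chi|\le Cw^{\beta-1}$ on $\Gamma_X$, and

$$\Big|\int_{\Gamma_X}\eta_X\,\partial_n\sigma_v^2\,dA\Big|\le C\int_0^1(t+w)^{2\beta-2}\,dt. \tag{5.1}$$

*Proof.* Write $\sigma=\sigma(u_X)$. Lemma 3.1 and interpolation between the orders $1+\beta$ and $2+\alpha$ give

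$$\|y^X\|_{1+\beta}\le C,\qquad \|X\|_2+\|y^X\|_2\le Cw^{\beta-1}. \tag{5.2}$$

Thus $|\nabla\sigma|\le Cw^{\beta-1}$, and (3.4) gives the bound for $\chi$.

On the ball of radius $d(x)$ around $x\in S_X$, the field $u_X$ differs from its affine Taylor polynomial by $O(d^{1+\beta})$. The interior estimate for the Lamé system therefore gives $|\nabla\sigma(x)|\le Cd^{\beta-1}$.

In our coordinates, the boundary function $\zeta p_X$ has bounded $C^{0,\beta}$ norm and Lipschitz constant at most $Cw^{\beta-1}$, by (5.2). Extend it to depth $|z|$ by tangential mollification at scale $|z|$, and call the extension $\pi$. It is bounded and Lipschitz, with gradient at most $C\min\{|z|,w\}^{\beta-1}$ in the weaker sense and, by the two bounds just named, at most $C\min\{|z|^{\beta-1},w^{\beta-1}\}$. Altogether,

$$|\nabla\sigma|+|\nabla\pi|\le C(d+w)^{\beta-1}\quad\text{on }\operatorname{supp}\eta_X. \tag{5.3}$$

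Consider the vector field

$$\mathcal F=\nabla\sigma_v^2+\frac3{1+\nu}(\sigma+\pi I)\nabla\operatorname{tr}\sigma .$$

The tensor $\sigma+\pi I$ is symmetric and annihilates $n$ on $\Gamma_X$. Hence $\mathcal F\cdot n=\partial_n\sigma_v^2$ there.

In the interior, the Beltrami–Michell equations read

$$\Delta\operatorname{tr}\sigma=O(1),\qquad \Delta\sigma+\frac1{1+\nu}\nabla^2\operatorname{tr}\sigma=O(1),$$

where the right sides are linear in $\nabla f$. Since $\operatorname{dev}\sigma$ and $\sigma+\pi I$ differ by a bounded multiple of $I$,

$$\Delta\sigma_v^2=3|\nabla\operatorname{dev}\sigma|^2+3\operatorname{dev}\sigma:\Delta\sigma=3|\nabla\operatorname{dev}\sigma|^2-\frac3{1+\nu}(\sigma+\pi I):\nabla^2\operatorname{tr}\sigma+O(1).$$

The second derivatives of $\sigma$ thus cancel in the divergence of $\mathcal F$:

$$\nabla\cdot\mathcal F=3|\nabla\operatorname{dev}\sigma|^2+\frac3{1+\nu}(\nabla\pi-f)\cdot\nabla\operatorname{tr}\sigma+O(1).$$

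By (5.3), $|\nabla\cdot(\eta_X\mathcal F)|\le C(d+w)^{2\beta-2}$. The field $\eta_X\mathcal F$ is continuous up to the boundary and has bounded divergence. The divergence theorem yields (5.1). ∎

**Proposition 5.2.** If $\beta>q/(2q+1)$, then every $X\in U\cap C^{2,\alpha}$ satisfies

$$J_R(X)\ge c\,\big(1+\|X\|_{2+\alpha}\big)^{-\frac q{q+1}\cdot\frac{1-\beta}{1+\alpha-\beta}}.$$

*Proof.* With a constant $w_0\in\,]0,1]$ to be chosen, put

$$w=w_0(1+\|X\|_{2+\alpha})^{-1/(1+\alpha-\beta)},\qquad \Lambda=w^{\beta-1},\qquad \kappa=\Lambda^{1/(q+1)}.$$

Lemma 5.1 applies with constants independent of $w_0$. In particular, $\chi\ge-C\Lambda$. On this range we have

$$(1+\chi_+)^{-q}\ge c\,\frac{\kappa-\chi}{\Lambda}. \tag{5.4}$$

Indeed, for $\chi\ge\kappa$ the right side is not positive. For $0\le\chi\le\kappa$ the left side is at least $(2\kappa)^{-q}=2^{-q}\kappa/\Lambda$. For $\chi<0$ the left side is one and $(\kappa-\chi)/\Lambda$ is bounded.

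Multiply (5.4) by the bounded weight $\eta_X\sigma_v^2$ and integrate. Using (2.6), (3.4) and $2\sigma_v^2\chi=\partial_n\sigma_v^2$, we obtain

$$J_R(X)\ge\frac c\Lambda\Big(\kappa\int_{\Gamma_X}\eta_X\sigma_v^2\,dA-\frac12\int_{\Gamma_X}\eta_X\partial_n\sigma_v^2\,dA\Big).$$

The first integral is bounded below by a positive constant. By (5.1), the second is $O(1+|\log w|)$ if $\beta\ge\frac12$, and $O(w^{2\beta-1})$ if $\beta<\frac12$.

The assumption on $\beta$ is equivalent to $1-2\beta<(1-\beta)/(q+1)$. In both cases the second integral is therefore $o(\kappa)$ as $w\to0$, uniformly in $X$. For small $w_0$ we conclude that $J_R(X)\ge c\kappa/\Lambda=cw^{(1-\beta)q/(q+1)}$. ∎

## 6. Pareto Optimality and Scalarization

### 6.1. The Scaling Law

To respect a friction budget, we corrugate a smooth shape of low friction in place of the baseline.

**Lemma 6.1.** For every $\epsilon>\epsilon_*$ there is a smooth design $Y$, vanishing near $Z$, with $\|Y\|_{1+\beta}<M$ and $J_E(Y)<\epsilon$. Moreover, for each $\delta\in\,]0,\frac12[$ and all $\kappa,w$ satisfying (4.4), there is a smooth vector field $X$, vanishing near $Z$, such that

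$$\|X-Y\|_t\le C_t\kappa^{q+1}w^{2-t}\quad(t\ge1),\qquad J_R(X)\le C\kappa^{-q}. \tag{6.1}$$

The field $X$ belongs to $U$ as soon as $\|X\|_{1+\beta}\le M$. All constants, including those in (4.4), may depend on $Y$.

*Proof.* Take $Y_0\in U$ with $J_E(Y_0)<\epsilon$. After multiplication by a number slightly below one, we may assume $\|Y_0\|_{1+\beta}<M$, by Lemma 3.2.

Let $\eta_t$ be a cutoff that is one within distance $t$ of $Z$ and zero beyond distance $3t$, with $\|\eta_t\|_j\le Ct^{-j}$ for $j=0,1,2$. Since $Y_0$ and $\nabla Y_0$ vanish on $Z$, we have $\|\eta_tY_0\|_1\le Ct$ and $\|\eta_tY_0\|_2\le C$. Hence $(1-\eta_t)Y_0\to Y_0$ in $C^{1,\beta}$. A fine mollification gives $Y$.

The shape $\Omega_Y$ satisfies all assumptions on the baseline, with the same set $Z$. Hypothesis 2.2 holds by (3.4). Let $W$ be the design of Proposition 4.4 for this baseline, and put $X=Y+W\circ\psi_Y$. Then $\psi_X=\psi_W\circ\psi_Y$. As $J_R$ depends only on the deformed domains, (4.5) implies (6.1). ∎

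**Theorem 6.2 (Scaling Law).** Assume (2.6) and Hypothesis 2.2. Let $r>2$ and $q/(2q+1)<\beta<1$, let $M$ be as in Definition 3.3, and let $\gamma$ be given by (1.1).

(i) There is $c>0$ such that $J_R(X)\ge cK^{-\gamma}$ for all $K\ge1$ and all $X\in U_r(K)$.

(ii) For every $\epsilon>\epsilon_*$ there are $C_\epsilon$ and $K_\epsilon$ such that

$$cK^{-\gamma}\le V(K,\epsilon)\le C_\epsilon K^{-\gamma}\qquad\text{for all }K\ge K_\epsilon.$$

*Proof.* For $X\in U_r(K)$, interpolation gives $\|X\|_{2+\alpha}\le CK^{(1+\alpha-\beta)/(r-1-\beta)}$. Proposition 5.2 then proves (i), and with it the lower bound in (ii).

For the upper bound, take $Y$ from Lemma 6.1. The assumption on $\beta$ allows us to choose $\delta\in\,]0,\frac12[$ with

$$1-2\delta>(1-\beta)\frac{2q+1}{q+1}.$$

With a small constant $c_1>0$, put

$$w=K^{-1/(r-1-\beta)},\qquad \kappa^{q+1}=c_1w^{\beta-1}.$$

As $K\to\infty$, we have $\kappa\to\infty$ and $\kappa^{2q+1}w^{1-2\delta}\to0$. So (4.4) holds for large $K$. The field $X$ from (6.1) satisfies

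$$\|X-Y\|_{1+\beta}\le Cc_1,\qquad \|X\|_r\le\|Y\|_r+Cc_1K,$$

with $C$ independent of $c_1$.

Fix $c_1$ so small that $Cc_1\le\frac12$, $\|X\|_{1+\beta}\le M$ and $J_E(X)\le\epsilon$. The last requirement can be met by Lemma 3.2. For large $K$ we then have $X\in U_r(K)$ and $J_R(X)\le C\kappa^{-q}\le C_\epsilon K^{-\gamma}$. ∎

For example, $k_0=\frac12$, $m=2$ and $b_1=\frac1{10}$ give $q=10$. With $\beta=\frac12$ and the bound $K$ taken in $C^{2,1/2}$, the optimal probability of failure is of order $K^{-5/11}$.

The theorem also fixes the size of the optimal designs in all intermediate norms.

**Corollary 6.3.** Under the assumptions of Theorem 6.2, let $\epsilon>\epsilon_*$. Let $X_K$ either solve the $\epsilon$-constraint problem in $U_r(K)$, or be Pareto optimal in $U_r(K)$ with $J_E(X_K)\ge\epsilon$. Then, for large $K$ and with constants depending on $\epsilon$ and $t$,

$$J_R(X_K)\asymp K^{-\gamma},\qquad \|X_K\|_t\asymp K^{\frac{t-1-\beta}{r-1-\beta}}\quad\text{for }1+\beta\le t\le r.$$

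*Proof.* In both cases $J_R(X_K)\le V(K,\epsilon)$. In the second case, $X_K$ would otherwise be dominated by a solution of the $\epsilon$-constraint problem. Theorem 6.2 gives the first claim.

The upper bounds for the norms follow by interpolation. The lower bound for $t=2+\alpha$ follows from the first claim and Proposition 5.2. For $t<2+\alpha$, interpolate $\|X_K\|_{2+\alpha}$ between the orders $t$ and $r$. For $t>2+\alpha$, interpolate it between $1+\beta$ and $t$. ∎

### 6.2. Failure of Maximality

We finally show that neither $K<\infty$ nor $r>2$ can be removed. The second statement uses the local cost functional

$$J_0(X)=\int_{\partial\Omega_X}\operatorname{dist}(x,\partial\Omega_0)\,dA,$$

which measures the deviation from the baseline.

**Theorem 6.4.** Assume (2.6) and Hypothesis 2.2. Let $\beta\in\,]0,1[$ be arbitrary, and let $U$ be as in Definition 3.3.

(i) For $\mathcal Y=(J_E,J_R)(U)$ we have $\mathrm{cl}(\mathcal Y)_N=\{(\epsilon_*,0)\}$, and this point is not in $\mathcal Y$. Every design with $J_E>\epsilon_*$ can be strictly improved in both objectives. No weighted sum with positive weights has a minimizer in $U$.

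(ii) For every sufficiently large $K$, the set $U_2(K)=\{X\in U:\|X\|_2\le K\}$ contains smooth designs $X_j$ with

$$\|X_j\|_{1+\beta}\to0,\qquad J_E(X_j)\to J_E(0),\qquad J_R(X_j)\le CK^{-q/(q+1)}<J_R(0).$$

The Pareto front of $(J_0,J_R)$ on $U_2(K)$ is not maximal.

*Proof.* (i) Let $\epsilon>\epsilon_*$ and take $Y$ from Lemma 6.1. Let $\kappa\to\infty$, and let $w\to0$ so fast that (4.4) holds with $\delta=\frac14$ and $\kappa^{q+1}w^{1-\beta}\to0$. The fields in (6.1) converge to $Y$ in $C^{1,\beta}$ and eventually lie in $U$. Their objective values tend to $(J_E(Y),0)$.

Letting $\epsilon\downarrow\epsilon_*$, we find $(\epsilon_*,0)\in\mathrm{cl}(\mathcal Y)$. Since $J_E\ge\epsilon_*$ and $J_R>0$ on $U$, all claims follow.

(ii) In Proposition 4.4, fix $\kappa$ by $C_2\kappa^{q+1}=K$ and let $w\to0$. By (4.5) and Lemma 3.2, this gives the designs $X_j$.

As $J_0(X_j)\to0$, the closure of the feasible set contains a point $(0,t)$ with $0\le t<J_R(0)$. The point of this form with the least $t$ is nondominated in the closure. However, $J_0(X)=0$ forces $\partial\Omega_X\subset\partial\Omega_0$. Both are closed connected surfaces, so they coincide, and $J_R(X)=J_R(0)$. The point is therefore not feasible. ∎

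The missing point in (ii) cannot be recovered by adding limit shapes of class $C^{1,1}$ to $U_2(K)$. It could only belong to the smooth baseline itself.

## 7. Conclusions

Near a smooth baseline with nonvanishing surface von Mises stress, the regularity bound in [7] determines the order of the optimal probability of failure. For $\beta>q/(2q+1)$ we found the exact power law. The maximality theorem extends neither to $K=\infty$ nor to $r=2$. Along the sequence in Theorem 6.4(ii) the stresses converge uniformly, so the entire gain comes from the support factor. Our results thus concern the model and do not suggest that fine scallops protect real components. In applications, $K$ should be tied to the length scales on which the support factor was calibrated.

Two questions remain open. The threshold $\beta=q/(2q+1)$ appears independently in the construction and in the lower bound, and we do not know the exact exponent at or below it. We also do not know the exact exponent when the $C^{1,\beta}$ constraint is dropped, as it is in [7]. For that larger class, letting $\beta$ decrease to the threshold in Theorem 6.2 gives $\inf J_R=O(K^{-\gamma'})$ for every $\gamma'<q/\big(q+1+(r-2)(2q+1)\big)$.

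## Appendix A

The following inequalities hold on $\mathbb R^3$, on bounded smooth domains and on their boundaries. The first is the convexity inequality for Hölder norms. The others follow from it and from the product and composition rules; see [9, Appendix A].

**Lemma A.1.** For $0\le t_0<t_1$ and $\vartheta\in[0,1]$,

$$\|u\|_{(1-\vartheta)t_0+\vartheta t_1}\le C\|u\|_{t_0}^{1-\vartheta}\|u\|_{t_1}^{\vartheta}.$$

Let $R(x,\omega)$ be smooth with bounded derivatives for small $\omega$, with $R(x,0)=0$ and $\nabla_\omega R(x,0)=0$. If $\|\omega\|_0$ is small, then $\|R(\cdot,\omega)\|_t\le C_t\|\omega\|_0\|\omega\|_t$. If $\delta\in\,]0,1[$ and $\|\omega\|_\delta,\|\omega'\|_\delta$ are small, then

$$\|R(\cdot,\omega)-R(\cdot,\omega')\|_\delta\le C(\|\omega\|_\delta+\|\omega'\|_\delta)\|\omega-\omega'\|_\delta.$$

**Lemma A.2 (Schauder Estimates, [1], [13, Chapter 6]).** Let $j\in\{1,2\}$ and $\delta\in\,]0,1[$. Consider

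$$\begin{aligned}\nabla\cdot(\nabla\phi+\Theta_1)&=f_1\ \text{ in }G_0,&(\nabla\phi+\Theta_1)\cdot n_G&=g_1\ \text{ on }\partial G_0,\\ \nabla\cdot(\sigma(u)+\Theta_2)&=f_2\ \text{ in }S_0,\qquad&(\sigma(u)+\Theta_2)n&=\zeta\rho(\nabla\phi_0\cdot\nabla\phi)n+g_2\ \text{ on }\partial\Omega_0,\end{aligned}$$

with $u=0$ on $\partial B$ and $\int_{G_0}\phi=0$. If $\int f_1\,dx=\int g_1\,dA$ and the right side below is finite, there is a unique weak solution, and

$$\|\phi\|_{j+\delta}+\|u\|_{j+\delta}\le C\sum_{i=1,2}\big(\|\Theta_i\|_{j-1+\delta}+\|g_i\|_{j-1+\delta}+\|f_i\|_\delta\big).$$

The system is triangular, so this is the estimate for the Neumann problem followed by the estimate for the Lamé system. The clamped and the loaded boundary are disjoint. Uniqueness, which removes the lower order terms, follows from the inequalities of Poincaré and Korn.
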